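# WHERE DOES THE EULER-LAGRANGE EQUATION HOLD FOR VARIATIONAL PROBLEMS WITH DEVIATING ARGUMENTS?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimizers in $W^{1,1}_0$ of

$$\int_0^1 f\big(x,u(\theta(x)),u'(\varphi(x))\big)\,dx,$$

where $f$ is bounded below and differentiable in its last two arguments, and $f$ and these derivatives are locally bounded. Samassi and Tahraoui obtained the Euler-Lagrange equation for integrands of polynomial growth and sufficiently regular deviations. We extend it to measurable deviations, with $\varphi$ nonsingular, under an integrability condition. We then drop every upper growth condition. If $f$ is superlinear and the image of Lebesgue measure by $\varphi$ has a density bounded above and away from zero, we characterize the closed sets where the equation or Lipschitz regularity can fail, up to isolated atoms of $\theta$. When $\varphi$ is a bi-Lipschitz homeomorphism and $\theta$ is absolutely continuous and onto, these sets are null for all such $f$ if and only if $\theta\circ\varphi^{-1}$ is an involution. For $\varphi(x)=x$ and $\theta(x)=x-\varepsilon x(1-x)$, $0<\varepsilon<1$, there is a smooth integrand, uniformly convex in $u'$, whose minimizers satisfy the equation on no interval.

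**Mathematics Subject Classification.** 49K21, 49N60, 34K35, 37E05.

**Keywords and phrases.** Deviating arguments, Euler-Lagrange equation, partial regularity, singular set, interval maps.

## 1. INTRODUCTION

In variational models with memory or anticipation, the unknown function and its derivative are evaluated away from the point of integration. This leads to functionals

$$J(u)=\int_0^1 f\big(x,u_\theta(x),u'(\varphi(x))\big)\,dx,\qquad u_\theta=(u\circ\theta_1,\dots,u\circ\theta_d), \tag{1}$$

where the deviations $\theta_1,\dots,\theta_d,\varphi$ are Borel maps of $[0,1]$ into itself, and to the problem

$$\inf\big\{J(u):\ u\in W^{1,1}_0((0,1),\mathbb R^N)\big\}. \tag{2}$$

When $d=1$ we write $\theta=\theta_1$. The arguments of $f$ are $(x,\eta,\xi)$, and $f_\eta[x]$, $f_\xi[x]$ denote its partial derivatives at $(x,u_\theta(x),u'(\varphi(x)))$.

An optimality condition in integrated form was given in [8]. For $d=1$, Samassi and Tahraoui [14, Theorem 2.1] proved that every solution of (2) satisfies

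$$\frac{d}{dt}\sum_{x\in\varphi^{-1}(t)}\frac{f_\xi[x]}{|\varphi'(x)|}=\sum_{x\in\theta^{-1}(t)}\frac{f_\eta[x]}{|\theta'(x)|}+\sum_i\delta_{t_i}\int_{\{\theta=t_i\}}f_\eta[x]\,dx\quad\text{in }\mathcal D'(0,1), \tag{3}$$

where the $t_i$ are the values that $\theta$ takes on sets of positive measure. Their deviations are absolutely continuous and onto. Integrability conditions are imposed on the derivatives, on their reciprocals and on the numbers of preimages. Their integrand is convex in $\xi$ and satisfies

$$a_1|\xi|^p+b_1\le f\le a_2|\xi|^p+b_2,\qquad |f_\eta|,\,|f_\xi|\le a_3|\xi|^{p-1}+b_3, \tag{4}$$

with $a_i>0$ and $p>1$. More recent necessary conditions for control problems with delays, such as [2,13], likewise rest on Lipschitz bounds with respect to the state.

Without deviations, it is known what remains when the upper bounds in (4) are dropped. For smooth $f$ with $f_{\xi\xi}>0$, Tonelli [15] showed that a minimizer is regular and satisfies the equation outside a closed null set; see [5,6] for weaker assumptions. This set can be nonempty [1], and Davie [7] proved that every closed null set occurs (see also [10]). If $f$ is merely continuous, a minimizer can be nowhere locally Lipschitz [11]. We know of no counterpart of the theorems of Tonelli and Davie for (2). Our results are the following.

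**(a)** Theorem 2.1 gives the Euler-Lagrange equation for measurable deviations, with $\varphi$ nonsingular, on every interval where an integrability condition on $f_\eta$ holds. It contains [14, Theorem 2.1].

**(b)** Theorem 4.1 is the main result. It assumes that $f$ is superlinear and that the image of Lebesgue measure by $\varphi$ has a density bounded above and away from zero. No convexity and no upper growth are required. To the deviations we associate certain sequences of intervals, called *cascades*. A solution is locally Lipschitz and satisfies the equation except, at most, on the limit set of a cascade and at some isolated points among the $t_i$. Conversely, every such limit set is exactly the exceptional set for some $C^\infty$ integrand that is uniformly convex in $\xi$.

**(c)** Theorem 5.1 makes this explicit. Let $\varphi$ be a bi-Lipschitz homeomorphism, and let $\theta$ be absolutely continuous and onto. Then the exceptional set is always null if $\theta\circ\varphi^{-1}$ is an involution, and otherwise it can contain an interval. In particular, Tonelli's theorem fails for analytic deviations arbitrarily close to the identity.

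The mechanism behind (b) is as follows. Large values of $u'$ near $\varphi(x)$ can hold $u$ almost fixed at $\theta(x)$. Two fixed values can in turn force $u'$ to be large between them, and the process repeats. A cascade records these steps, and we show that singularities arise in no other way.

Several tools come from earlier work. Disintegration is used for such problems in [4,14]. Variations supported where $u'$ is bounded are classical (cf. [9,15]), and so is truncation of $u'$ with compensation on a set of moderate slopes (cf. [6, Section 2.4]). Penalizing large slopes away from a prescribed graph is the idea of Manià's example, developed in [1,7].

Throughout, $|E|$ is the Lebesgue measure of $E$. Open sets, interiors and boundaries are **relative to $[0,1]$**. Thus $\partial[0,b]=\{b\}$ for $0<b<1$, and $\partial[0,1]=\emptyset$.

## 2. EULER-LAGRANGE EQUATION OF PROBLEM (2)

We always make the following two assumptions.

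**(H1)** $\varphi$ is nonsingular: there is $w\in L^1(0,1)$ with $|\varphi^{-1}(E)|=\int_E w\,dt$ for every Borel set $E$.

**(H2)** $f$ is Borel, bounded below and differentiable in $(\eta,\xi)$. The functions $f$, $f_\eta$, $f_\xi$ are bounded on bounded sets.

By the disintegration theorem there is a measurable family of measures $\mu_t$, with $\mu_t$ carried by $\varphi^{-1}(t)$ and of mass $w(t)$ for a.e. $t$, such that $\int h\,dx=\int\langle\mu_t,h\rangle\,dt$ for bounded Borel $h$. For a solution $u$ of (2), set

$$P(t)=\big\langle\mu_t,\,f_\xi(\cdot,u_\theta(\cdot),u'(t))\big\rangle,\qquad \Lambda_j(x)=\sup_{|\eta-u_\theta(x)|<1}\big|f_{\eta_j}(x,\eta,u'(\varphi(x)))\big|.$$

Both are finite a.e. by (H2). The function $\Lambda_j$ is measurable, since it is a supremum of countably many difference quotients.

We say that $u$ *satisfies the Euler-Lagrange equation on* an open interval $O\subset[0,1]$ if $P\in L^1(O)$, each $f_{\eta_j}[\cdot]$ is integrable on $\theta_j^{-1}(O)$, and

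$$\frac{dP}{dt}=\sum_{j=1}^d(\theta_j)_\#\big(f_{\eta_j}[x]\,dx\big)\quad\text{in }\mathcal D'(O\cap(0,1)). \tag{5}$$

Here $\#$ denotes the image measure. The function $P$ is then essentially bounded on $O$.

**Theorem 2.1.** *Assume (H1) and (H2). Let $u$ be a solution of (2), and let $O$ be an open interval such that*

$$\sum_{j=1}^d\int_{\theta_j^{-1}(O)}\Lambda_j\,dx<\infty. \tag{6}$$

*Then $u$ satisfies (5) on $O$. If $|f_\eta|\le C(1+|f|)$, then (6) holds with $O=[0,1]$.*

**Proof.** Let $G_M=\{t\in O:|u'(t)|\le M\}$. Take $z\in L^\infty$ vanishing outside $G_M$, with $\int z=0$, and put $v(t)=\int_0^tz$. Then $v\in W_0^{1,\infty}$ and $v=0$ outside $O$.

For small $\varepsilon$, consider the $\varepsilon$-derivative of the integrand of $J(u+\varepsilon v)$. On $\varphi^{-1}(G_M)$ it is bounded, by (H2). Elsewhere it is dominated by $\|v\|_\infty\sum_j\Lambda_j\mathbf 1_{\theta_j^{-1}(O)}$. Since $J(u)\le J(0)<\infty$, we may differentiate under the integral and obtain

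$$\int_{G_M}P\cdot z\,dt+\int v\cdot d\nu=0,$$

where $\nu$ is the finite measure on $O$ given by the right side of (5). By Fubini's theorem the second term equals $\int z(t)\cdot\nu((t,1])\,dt$. Hence $P(t)+\nu((t,1])$ is a.e. constant on $G_M$. The sets $G_M$ increase to almost all of $O$, so this function is a.e. constant on $O$. This proves (5).

For the last assertion let $\tilde f=f-\inf f+1$. Then $|\tilde f_\eta|\le C'\tilde f$, so $\log\tilde f$ is $C'$-Lipschitz in $\eta$. Therefore $\Lambda_j(x)\le C'e^{C'}\tilde f(x,u_\theta(x),u'(\varphi(x)))$, which is integrable. $\square$

**Remark 2.1.** Condition (4) implies $|f_\eta|\le C(1+|f|)$, and the weighted space used in [14] then consists of the functions with $J(u)<\infty$. The assumptions of [14] give $\varphi'\ne0$ a.e., and $\theta'\neq0$ a.e. outside the sets $\{\theta=t_i\}$. The area formula then turns (5) into (3). In general the right side of (5) may also have a singular continuous part.

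## 3. REGULARITY OF THE SOLUTIONS OF PROBLEM (2)

From now on we also assume the following.

**(H3)** $\kappa^{-1}\le w\le\kappa$ a.e., for some $\kappa\ge1$.

**(H4)** $f(x,\eta,\xi)\ge\Theta(|\xi|)$, where $\Theta(s)/s\to+\infty$ as $s\to+\infty$.

Assumption (H3) holds, for instance, if $\varphi$ is onto and consists of finitely many bi-Lipschitz branches.

For a solution $u$ we define three closed subsets of $[0,1]$.

- The *singular set* $S(u)$ consists of the points having no neighbourhood on which $u$ is Lipschitz.
- The *exceptional set* $\mathcal E(u)\supset S(u)$ consists of the points lying in no open interval on which $u$ is Lipschitz and satisfies (5).
- $\Sigma(u)$ consists of the points $s$ such that $u'\circ\varphi$ is essentially unbounded on $\bigcup_j\theta_j^{-1}(O\setminus\{s\})$ for every neighbourhood $O$ of $s$.

A point $s$ is an *atom* if $|\theta_j^{-1}(s)|>0$ for some $j$. There are at most countably many atoms.

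**Lemma 3.1.** *Let $u$ be a solution of (2). For all $M\ge1$ and $R\ge0$ there is $T=T(M,R)\ge2M$ with the following property. Let $U\subset(0,1)$ be a union of disjoint open intervals $U_i$, on each of which $|u'|$ has mean at most $M$. Let $E=\{t\in U:|u'(t)|>T\}$. If*

$$\sum_j\int_{\theta_j^{-1}(U)\setminus\varphi^{-1}(E)}\Lambda_j\,dx\le R, \tag{7}$$

*then $|E|=0$.*

**Proof.** Let $C$ bound $|f|$ and $|f_\xi|$ for $|\eta|\le\|u_\theta\|_\infty+1$ and $|\xi|\le4M$. Choose $T\ge2M$ such that

$$\sqrt d\int_{\{|u'|>T\}}|u'|<1,\qquad \Theta(s)\ge C+\kappa(R+C\kappa+1)s\quad\text{for }s>T.$$

Put $\lambda=\int_E|u'|$ and $G_i=\{t\in U_i:|u'|\le2M\}$. Since $|G_i|\ge|U_i|/2$, the vectors $c_i=|G_i|^{-1}\int_{E\cap U_i}u'$ satisfy $|c_i|\le2M$. Define

$$z=-u'\mathbf 1_E+\sum_ic_i\mathbf 1_{G_i},\qquad v(t)=\int_0^tz.$$

The function $z$ has integral zero on each $U_i$, and $\|z\|_1\le2\lambda$. Hence $v$ vanishes outside $U$, $\|v\|_\infty\le\lambda$, and $|v_\theta|<1$.

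On $\varphi^{-1}(E)$ the integrand of $J(u+v)$ is at most $C$. By (H3), (H4) and the choice of $T$, this set contributes at most $-(R+C\kappa+1)\lambda$ to $J(u+v)-J(u)$.

On its complement we change first $\eta$ and then $\xi$. The first change costs at most $R\lambda$, by (7). The second occurs only on the sets $\varphi^{-1}(G_i)$ and costs at most $C\kappa\sum_i|c_i||G_i|\le C\kappa\lambda$. Thus $0\le J(u+v)-J(u)\le-\lambda$, and $|E|=0$. $\square$

**Corollary 3.1.** *Let $u$ be a solution of (2).*

(i) *If (6) holds, then $O\cap\mathcal E(u)=\emptyset$. In particular, $S(u)=\emptyset$ implies $\mathcal E(u)=\emptyset$.*

(ii) *We have $S(u)\subset\Sigma(u)$. Every point of $\mathcal E(u)\setminus\Sigma(u)$ is an atom and is isolated in $\mathcal E(u)$.*

**Proof.** For (i), apply Theorem 2.1, and Lemma 3.1 with $U=O\cap(0,1)$. If $S(u)=\emptyset$, then $u$ is Lipschitz and the $\Lambda_j$ are bounded.

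If $s\notin\Sigma(u)$, there is an open interval $O\ni s$ such that each $\Lambda_j$ is essentially bounded on $\theta_j^{-1}(O\setminus\{s\})$. So (i) applies to the components of $O\setminus\{s\}$, and Lemma 3.1 bounds $u'$ on each of them. If $s$ is not an atom, (i) applies to $O$ itself. This gives (ii). $\square$

## 4. THE EXCEPTIONAL SET WITHOUT UPPER GROWTH CONDITIONS

Let $\Gamma_j\subset[0,1]^2$ be the support of the image of Lebesgue measure by $(\varphi,\theta_j)$. Set

$$\Gamma=\bigcup_j\Gamma_j,\qquad \Gamma(E)=\{s:\ (t,s)\in\Gamma\text{ for some }t\in E\}.$$

For a.e. $x$ we have $(\varphi(x),\theta_j(x))\in\Gamma$ for all $j$. For such $x$,

$$\varphi(x)\in E\ \Longrightarrow\ \theta_j(x)\in\Gamma(E)\quad\text{for all }j. \tag{8}$$

For continuous deviations, $\Gamma(E)=\bigcup_j\theta_j(\varphi^{-1}(E))$.

**Definition 4.1.** A *cascade* is a sequence $(I_n)_{n\ge1}$ of nondegenerate compact subintervals of $[0,1]$ such that:

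**(C1)** $\big|\bigcup_{n\ge k}I_n\big|\to0$ as $k\to\infty$;

**(C2)** for every $k$, we have $\partial I_n\subset\bigcup_{k\le m<n}\Gamma(\operatorname{int}I_m)$ for all sufficiently large $n$.

Its *limit set* is $\bigcap_k\overline{\bigcup_{n\ge k}I_n}$.

These notions depend only on the deviations. Since $|I_n|\to0$, a point belongs to the limit set exactly when each of its neighbourhoods contains $I_n$ for infinitely many $n$.

### 4.1. From a solution to a cascade

Fix a solution $u$. For an open set $\Omega$, let $\mathcal C_M(\Omega)$ be the family of nondegenerate compact intervals $I$ such that

$$\partial I\subset\Gamma(\Omega)\qquad\text{and}\qquad\int_I|u'|>M|I|.$$

Let $\Omega^M$ be the union of their interiors.

**Lemma 4.1.** *For every $M\ge1$ there are $T_M\ge2M$ and $\delta_M>0$ with the following property. If $\Omega$ is open, $\Omega^M\subset\Omega$, and*

$$\big|\{|u'|>M\}\setminus\Omega\big|\le\delta_M, \tag{9}$$

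*then $|u'|\le T_M$ a.e. outside $\Omega^M$.*

**Proof.** By (H2) there are numbers $K(s)\ge1$ such that $\sum_j\Lambda_j(x)\le K(s)$ whenever $|u'(\varphi(x))|\le s$. Put

$$T_M=T(M,K(M)+1),\qquad\delta_M=\frac1{\kappa K(T_M)}.$$

Let $Q$ be the closure of $\{0,1\}\cup\Gamma(\Omega)$. Let $U$ be the union of those components of $[0,1]\setminus Q$ on which $|u'|$ has mean at most $M$. We claim that

$$|u'|\le M\quad\text{a.e. outside }U\cup\Omega^M. \tag{10}$$

Consider first a component $(a,b)$ on which the mean exceeds $M$. There are points $a'\le a$ and $b'\ge b$ of $\{0,1\}\cup\Gamma(\Omega)$ arbitrarily close to $a$ and $b$. If they are close enough, then $[a',b']\in\mathcal C_M(\Omega)$, so $(a,b)\subset\Omega^M$.

Next, almost every $t\in Q$ is a Lebesgue point of $|u'|$ and a density point of $Q$. Such a point is approached from both sides by points of $\Gamma(\Omega)$. If $|u'(t)|>M$, it therefore belongs to $\Omega^M$. This proves (10).

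Let $E=\{t\in U:|u'|>T_M\}$. By (8), for a.e. $x$, the relation $\theta_j(x)\in U$ implies $\varphi(x)\notin\Omega$. By (10) and the inclusion $\Omega^M\subset\Omega$, we have $|u'|\le T_M$ a.e. outside $\Omega\cup E$. Using (9), the left side of (7) is thus at most

$$\int_{\{\varphi\notin\Omega\cup E\}}\sum_j\Lambda_j\,dx\le K(M)+\kappa\delta_MK(T_M)=K(M)+1.$$

Lemma 3.1 gives $|E|=0$. Together with (10), this is the assertion. $\square$

**Proposition 4.1.** *Every nonempty closed set $Z$ with $S(u)\subset Z\subset\Sigma(u)$ is the limit set of a cascade.*

**Proof.** We construct numbers $M_k\ge2^k$, finite lists of intervals $\mathcal B_k$, and subfamilies $\mathcal F_k\subset\mathcal B_k$. The union $\Omega_k$ of the interiors of the members of $\mathcal F_k$ will satisfy (9) with $M=M_k$. Start with $M_0=1$ and $\mathcal B_0=\mathcal F_0=\{[0,1]\}$. Suppose that stage $k$ is complete, and write $M=M_k$.

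*First step: the family $\mathcal F_{k+1}$.* Define

$$\Omega^{(0)}=\Omega_k,\qquad\Omega^{(i+1)}=\Omega^{(i)}\cup(\Omega^{(i)})^M,\qquad\Omega=\bigcup_i\Omega^{(i)}.$$

An interval $I$ with $\partial I\subset\Gamma(\Omega)$ satisfies $\partial I\subset\Gamma(\Omega^{(i)})$ for some $i$. Call the least such $i$ its *rank*. It follows that $\Omega^M\subset\Omega$. With $M_{k+1}=T_M$, Lemma 4.1 gives

$$|u'|\le M_{k+1}\quad\text{a.e. outside }\Omega^M. \tag{11}$$

Finitely many members of $\mathcal C_M(\Omega)$ have interiors covering $\Omega^M$ up to a set of measure at most $\delta_{M_{k+1}}$. Let $\mathcal F_{k+1}$ consist of them. By (11), condition (9) holds at stage $k+1$.

*Second step: intervals near $Z$.* Let $s\in Z$, and let $O$ be a neighbourhood of $s$. Since $s\in\Sigma(u)$, for some $j$ there is a set of positive measure on which $\theta_j\in O\setminus\{s\}$ and $|u'\circ\varphi|>M_{k+1}$. By (11) and (8), $O\setminus\{s\}$ meets $\Gamma(\Omega)$. So $s$ is an accumulation point of $\Gamma(\Omega)$.

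Take a finite $2^{-k}$-dense subset of $Z$. Within distance $2^{-k}$ of each of its points, choose a nondegenerate interval with endpoints in $\Gamma(\Omega)$. We make the total length of these *auxiliary* intervals at most $2^{-k}$.

*Third step: the list $\mathcal B_{k+1}$.* Each boundary point of an interval of rank $i$ lies in $\Gamma(\operatorname{int}I')$, where either $I'\in\mathcal F_k$, or $I'\in\mathcal C_M(\Omega)$ has rank less than $i$. Start from $\mathcal F_{k+1}$ and the auxiliary intervals. For each boundary point that needs it, adjoin one such $I'$ of lower rank, and repeat with the new intervals. The process is finite because the ranks decrease. Let $\mathcal B_{k+1}$ list all these intervals by increasing rank.

*Fourth step: conclusion.* Let $(I_n)$ be the concatenation of the lists. Property (C2) follows from the third step.

A finite family of intervals has a subfamily with the same union that covers no point more than twice. Hence the union of $\mathcal B_{k+1}$ has measure at most $2\|u'\|_1/M_k+2^{-k}$. This gives (C1).

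The auxiliary intervals accumulate exactly on $Z$. On the other intervals the mean of $|u'|$ tends to infinity, so they accumulate only at points of $S(u)\subset Z$. The limit set is therefore $Z$. $\square$

### 4.2. From a cascade to an integrand

**Proposition 4.2.** *Let $L$ be the limit set of a cascade. There is $f\in C^\infty$, with $f\ge|\xi|^2$ and $f_{\xi\xi}\ge2\,\mathrm{Id}$, such that (2) has a solution and every solution satisfies $S(u)=\mathcal E(u)=L$. Moreover, $P$ is essentially unbounded near each point of $L$.*

**Proof.** It suffices to treat $N=1$. For $N>1$ one adds $\xi_2^2+\dots+\xi_N^2$, and the other components of a solution vanish.

*First step: the parameters.* By (C2) there is $n_0$ with the following property. For $n>n_0$ and $e\in\partial I_n$, there are $m<n$, $t\in\operatorname{int}I_m$ and $j$ with $(t,e)\in\Gamma_j$. Call $\alpha=(n,e)$ a *link*. Fix such $m_\alpha,t_\alpha,j_\alpha$, with $m_\alpha$ as large as possible. By (C2), $m_\alpha\to\infty$ as $n\to\infty$. Thus each integer equals $m_\alpha$ for only finitely many links.

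Choose $0<r_n<\min(2^{-n},|I_n|/4)$ so small that the open interval

$$I_n^-=\{t\in I_n:\operatorname{dist}(t,\partial I_n)>r_n\}$$

contains every $t_\alpha$ with $m_\alpha=n$. Here $\operatorname{dist}(t,\emptyset)=\infty$. Put $I_n^+=\{t\in[0,1]:\operatorname{dist}(t,I_n)\le r_n\}$.

For a link $\alpha=(n,e)$, the definition of $\Gamma_{j_\alpha}$ shows that

$$\{x:\ \varphi(x)\in I^-_{m_\alpha},\ |\theta_{j_\alpha}(x)-e|<r_n\}$$

has positive measure. By Lusin's theorem it contains a compact set $X_\alpha$ of positive measure on which $\theta_{j_\alpha}$ is continuous. Choose $\varepsilon_n>0$ with

$$\varepsilon_n\le|I_n^-|,\qquad 2\kappa\varepsilon_n\le|X_\alpha|\quad\text{whenever }m_\alpha=n. \tag{12}$$

By (C1) there are $k_1<k_2<\cdots$ such that $V_i=\bigcup_{n\ge k_i}I_n^+$ has measure at most $4^{-i}$. The function $h=\sum_{i\ge1}\mathbf 1_{V_i}$ has $\|h\|_2\le1$. Define $\bar u\in W_0^{1,2}$ by $\bar u'=h-\int_0^1h$, and let $\ell_n=\operatorname{card}\{i:k_i\le n\}-1$. Then

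$$\bar u'\ge\ell_n\ \text{ a.e. on }I_n^+,\qquad\ell_n\to\infty. \tag{13}$$

Finally, set $B=\|\bar u'\circ\varphi\|_2^2+3$.

*Second step: the integrand.* Fix a smooth, convex, nondecreasing function $\psi$ with $(s-1)^+\le\psi(s)\le s^+$. Fix also $\beta\in C^\infty(\mathbb R,[0,1])$, equal to $0$ on $[-1,1]$ and to $1$ outside $(-2,2)$.

Let $\bar g_n=\bar u'$ for $n\le n_0$, and $\bar g_n=\max(\bar u',\ell_n)$ for $n>n_0$. Put $\gamma_n=\varepsilon_n/(4\kappa(B+2))$. Choose $g_n\in C^\infty[0,1]$ with $\|g_n-\bar g_n\circ\varphi\|_1\le2^{-n}\gamma_n$, and with $g_n\ge\ell_n$ if $n>n_0$. Define

$$p_n(x,\xi)=\psi\Big(\frac{\xi-g_n(x)}{\gamma_n}\Big).$$

For a link $\alpha=(n,e)$, choose $y_\alpha\in C^\infty[0,1]$ with $|y_\alpha-\bar u\circ\theta_{j_\alpha}|\le\varepsilon_n/12$ on $X_\alpha$. Define

$$q_\alpha(x,\eta,\xi)=\frac{4B}{|X_\alpha|}\,\zeta_\alpha(x)\,\beta\Big(\frac{12(\eta_{j_\alpha}-y_\alpha(x))}{\varepsilon_n}\Big)\,\psi(\xi-\ell_{m_\alpha}+3),$$

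where $\zeta_\alpha\in C^\infty([0,1],[0,1])$ equals $1$ on $X_\alpha$. There is a constant $D_\alpha$, independent of the choice of $\zeta_\alpha$, such that

$$q_\alpha+|\partial_\eta q_\alpha|\le D_\alpha\zeta_\alpha(x)(1+|\xi|). \tag{14}$$

Since $X_\alpha$ is compact, we can take $\zeta_\alpha$ so close to $\mathbf 1_{X_\alpha}$ in $L^2$ that

$$\int_{[0,1]\setminus X_\alpha}D_\alpha\zeta_\alpha(1+|z|)\,dx\le2^{-n-1}\qquad\text{whenever }\|z\|_2^2\le B. \tag{15}$$

Now set

$$f=\xi^2+\sum_np_n+\sum_\alpha q_\alpha.$$

We have $p_n=0$ for $\xi\le\ell_n$ when $n>n_0$, and $q_\alpha=0$ for $\xi\le\ell_{m_\alpha}-3$. So the sums are locally finite and $f$ is smooth. Moreover $f\ge\xi^2$, $f_\xi\ge2\xi$ and $f_{\xi\xi}\ge2$.

Along $\bar u$, the integral of $p_n$ is at most $2^{-n}$, because $\bar u'\le\bar g_n$. The term $q_\alpha$ vanishes on $X_\alpha$ along $\bar u$, so its integral is at most $2^{-n-1}$ by (14) and (15). There are at most two links for each $n$. Hence $J(\bar u)\le B-1$.

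A solution exists by the direct method. By (H3), a minimizing sequence has a subsequence $u_k$ converging uniformly to some $u\in W_0^{1,2}$, with $u_k'\circ\varphi\rightharpoonup u'\circ\varphi$ in $L^2$. The integral of a nonnegative continuous integrand, convex in $\xi$, is lower semicontinuous under strong $L^1$ convergence in $\eta$ and weak $L^1$ convergence in $\xi$ [12].

*Third step: rigidity.* We show that $J(u)\le B$ implies

$$\int_{I_n^-}|u'-\bar u'|\,dt\le\varepsilon_n\quad\text{for every }n. \tag{16}$$

Since $s^+\le1+\psi(s)$ and the integral of $p_n$ along $u$ is at most $B$,

$$\int_0^1(u'-\bar g_n)^+dt\le\kappa\int_0^1(u'\circ\varphi-\bar g_n\circ\varphi)^+dx\le\kappa\gamma_n(B+2)=\frac{\varepsilon_n}4. \tag{17}$$

For $n\le n_0$ this gives (16), because $u'-\bar u'$ has integral zero.

Let $n>n_0$, and assume (16) for smaller indices. Consider a link $\alpha=(n,e)$ and write $m=m_\alpha$. By (13) and (16) for $m$, the set $\{t\in I_m^-:u'<\ell_m-1\}$ has measure at most $\varepsilon_m$. By (H3) and (12), we have $u'\circ\varphi\ge\ell_m-1$ on a subset of $X_\alpha$ of measure at least $|X_\alpha|/2$.

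On that subset the last factor of $q_\alpha$ is at least $\psi(2)\ge1$. If the factor $\beta$ were equal to $1$ throughout it, we would have $J(u)\ge2B$. So there is $x\in X_\alpha$ with $|u(\theta_{j_\alpha}(x))-y_\alpha(x)|<\varepsilon_n/6$. The point $e'=\theta_{j_\alpha}(x)$ satisfies

$$|e'-e|<r_n,\qquad|u(e')-\bar u(e')|\le\varepsilon_n/4. \tag{18}$$

An endpoint $e$ of $I_n$ that is not in $\partial I_n$ is $0$ or $1$, and then (18) holds with $e'=e$.

The two points so obtained bound an interval $[a,b]$ with $I_n^-\subset[a,b]\subset I_n^+$. On it $\bar g_n=\bar u'$ a.e., by (13). Hence (17) and (18) give

$$\int_a^b|u'-\bar u'|=2\int_a^b(u'-\bar u')^+-\big[u-\bar u\big]_a^b\le\frac{\varepsilon_n}2+\frac{\varepsilon_n}2.$$

This proves (16).

*Fourth step: the exceptional set.* Let $u$ be any solution. By (12), (13) and (16), the mean of $u'$ on $I_n^-$ is at least $\ell_n-1$. Thus $u'$ is essentially unbounded above near each point of $L$. So is $P$, because $P\ge2wu'$. In particular $L\subset S(u)$.

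If $s\notin L$, some open interval $O\ni s$ meets $I_n^+$ for only finitely many $n$. For all but finitely many links, $X_\alpha$ is then disjoint from $\theta_{j_\alpha}^{-1}(O)$. The term $q_\alpha$ depends on $\eta$ only through $\eta_{j_\alpha}$. Therefore (14), and (15) with $z=u'\circ\varphi$, give

$$\sum_j\int_{\theta_j^{-1}(O)}\Lambda_j\,dx\le\sum_\alpha\int_{\theta_{j_\alpha}^{-1}(O)}D_\alpha\zeta_\alpha\,(1+|u'\circ\varphi|)\,dx<\infty.$$

By Corollary 3.1, $s\notin\mathcal E(u)$. Hence $S(u)=\mathcal E(u)=L$. $\square$

### 4.3. The characterization

**Theorem 4.1.** *Let $\theta_1,\dots,\theta_d,\varphi$ be Borel deviations, with $\varphi$ satisfying (H1) and (H3).*

(i) *Let $f$ satisfy (H2) and (H4), and let $u$ be a solution of (2). If $u$ is Lipschitz, it satisfies (5) on $[0,1]$. Otherwise $S(u)$ is the limit set of a cascade, and $\mathcal E(u)$ is the union of the limit set of a cascade and a possibly empty set of atoms, each isolated in $\mathcal E(u)$.*

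(ii) *Conversely, let $L$ be the limit set of a cascade. There is $f\in C^\infty$, with $f\ge|\xi|^2$ and $f_{\xi\xi}\ge2\,\mathrm{Id}$, such that (2) has solutions and all of them have $S(u)=\mathcal E(u)=L$. They satisfy (5) on no open interval meeting $L$.*

**Proof.** Part (i) follows from Corollary 3.1 and Proposition 4.1, applied to $Z=S(u)$ and to $Z=\mathcal E(u)\cap\Sigma(u)$. Part (ii) follows from Proposition 4.2, since (5) on $O$ makes $P$ essentially bounded on $O$. $\square$

**Remark 4.1.** The failure in (ii) does not depend on how the right side of (5) is interpreted. Near a point of $L$, the derivative of $P$ cannot be any finite measure. There is also a Lavrentiev gap: by (16), every admissible $u$ that is Lipschitz near even one point of $L$ has $J(u)>\min J+1$.

## 5. APPLICATION TO CONTINUOUS AND ABSOLUTELY CONTINUOUS DEVIATIONS

Say that the deviations have the *Tonelli property* if $|\mathcal E(u)|=0$ for every $f$ satisfying (H2) and (H4) and every solution $u$. By Theorem 4.1, this holds if and only if all limit sets of cascades are null.

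In this section $\varphi$ satisfies (H1) and (H3), and $\theta_j=\sigma_j\circ\varphi$ with $\sigma_j:[0,1]\to[0,1]$ continuous. Such a factorization always exists when $\varphi$ is a homeomorphism and $\theta_j$ is continuous. Since $w>0$ a.e., the set $\Gamma_j$ is the graph of $\sigma_j$.

Let $\mathcal O(E)$ be the union of the images of $E$ under all finite compositions of the $\sigma_j$, the identity included.

**Proposition 5.1.** *Suppose that $\mathcal O(\{t\})$ has null closure for every $t$. Suppose also that $|\mathcal O(E)|\to0$ as $|E|\to0$, where $E$ ranges over countable unions of compact sets. Then the Tonelli property holds.*

**Proof.** Let $(I_n)$ be a cascade with limit set $L$. Fix $k$ and put $H=\mathcal O(\bigcup_{n\ge k}I_n)$. Choose $k'\ge k$ such that, for $n>k'$, the set $\partial I_n$ is nonempty and the inclusion in (C2) holds. Let $D$ be a finite set meeting each of $I_k,\dots,I_{k'}$.

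We claim that, for $n\ge k$ and every composition $\rho$, the component of $H$ containing the connected set $\rho(I_n)$ meets $\mathcal O(D)$. This is clear for $n\le k'$. For $n>k'$, the interval $I_n$ meets some $\sigma_j(I_m)$ with $k\le m<n$. Then $\rho(I_n)$ and $\rho(\sigma_j(I_m))$ lie in the same component, and the claim follows by induction.

So $H$ has countably many components, and each meets $\mathcal O(D)$. A point of $\overline H\setminus H$ is either an endpoint of a component or a limit of points of distinct components. In the second case the lengths of these components tend to zero, so the point lies in the null set $\overline{\mathcal O(D)}$. Hence $|L|\le|\overline H|=|H|$. By (C1), this tends to $0$ as $k\to\infty$. $\square$

Large limit sets will be built from a right inverse of $\Gamma$.

**Lemma 5.1.** *Let $g:[0,1]\to[0,1]$ be injective, with at most countably many discontinuities, and with $(g(y),y)\in\Gamma$ for all $y$. Let $Z$ be a nonempty compact null set and $Y$ a nondegenerate compact interval. Suppose that for every open $V\supset Z$ there is an open $V'\supset Z$ such that all but countably many $y\in Y\cup V'$ have an iterate $g^i(y)\in V$ with $i\ge1$. Then $Y$ lies in the limit set of a cascade.*

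**Proof.** We construct finite lists $\mathcal B_k$, with subfamilies $\mathcal F_k$ whose interiors cover $Z$. Start from $\mathcal B_0=\mathcal F_0=\{[0,1]\}$.

Let $V$ be the union of the interiors of the members of $\mathcal F_k$. Call $y$ *good* if $g^i(y)\in V$ for some $i\ge1$ and $g$ is continuous at every point of the orbit of $y$. Since $g$ is injective, all but countably many points of $Y\cup V'$ are good.

Choose a finite family $\mathcal F_{k+1}$ of intervals with good boundary points whose interiors cover $Z$. Choose also finitely many intervals with good endpoints whose union is $2^{-k}$-dense in $Y$. We can make the total length of all these intervals less than $2^{-k}$.

Let $y$ be one of their boundary points, with $g^i(y)\in\operatorname{int}K_i$ and $K_i\in\mathcal F_k$. By continuity we can choose successively nondegenerate compact intervals $K_{i-1},\dots,K_1$, as short as we wish, such that

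$$g^l(y)\in\operatorname{int}K_l,\qquad g(K_l)\subset\operatorname{int}K_{l+1}.$$

Then $K_l\subset\Gamma(\operatorname{int}K_{l+1})$ and $y\in\Gamma(\operatorname{int}K_1)$.

Let $\mathcal B_{k+1}$ list first the chains $K_{i-1},\dots,K_1$ for all these $y$, with total length less than $2^{-k}$, and then the intervals chosen before. The concatenation of the lists satisfies (C1) and (C2), and its limit set contains $Y$. $\square$

**Lemma 5.2.** *Let $G:[0,1]\to[0,1]$ be strictly increasing and different from the identity. There are a nonempty countable compact set $Z$ and a nondegenerate compact interval $Y$ with the following property. For every open $V\supset Z$ there is an open $V'\supset Z$ such that all but countably many $y\in Y\cup V'$ have an iterate $G^i(y)\in V$ with $i\ge1$.*

**Proof.** After conjugating by $t\mapsto1-t$ if necessary, we have $G(y_0)<y_0$ for some $y_0$. Write $G(t\pm)$ for the one-sided limits, and set

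$$c=\sup\big(\{0\}\cup\{t\in(0,y_0]:G(t-)\ge t\}\big).$$

Then $c\le G(y_0)<y_0$, and $G(t-)<t$ on $(c,y_0]$. Consequently $G(t+)\le t$ on $[c,y_0)$. If $c>0$, monotonicity gives $G(c-)\ge c$. In all cases, therefore, $G(c)=c$ and $G$ is continuous at $c$.

Let $Y=[c,y_0]$ and

$$Z=\{t\in[c,y_0):G(t+)=t\}=\{t\in[c,G(y_0)]:G(t+)\ge t\}.$$

This set contains $c$. It is compact because $t\mapsto G(t+)$ is upper semicontinuous. If $t\in Z\setminus\{c\}$ and $G(t-)<s<t$, then $G(s+)\le G(t-)<s$, so $s\notin Z$. Thus every point of $Z$ is isolated from the left, and $Z$ is countable.

If $y\in(c,y_0)\setminus Z$, then $c<G(y)<y$. The iterates $G^i(y)$ decrease strictly to a point $t\ge c$ with $G(t+)=t$, that is, to a point of $Z$. So they enter $V$. Also $G(y)\in V$ for all $y$ near $c$. We may therefore take $V'=(c-\varepsilon,y_0)\cap[0,1]$ with $\varepsilon$ small. $\square$

**Theorem 5.1.** *Let $\varphi$ satisfy (H1) and (H3). Let $\sigma:[0,1]\to[0,1]$ be absolutely continuous, and put $A=\bigcap_n\sigma^n([0,1])$. Consider either of the following cases:*

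(a) *$d=1$, $\theta=\sigma\circ\varphi$, and $\sigma$ is onto, so that $A=[0,1]$;*

(b) *$d=2$, $\theta_1=\varphi$ and $\theta_2=\sigma\circ\varphi$.*

*The Tonelli property holds if and only if $\sigma(\sigma(t))=t$ for all $t\in A$. When this condition fails, there are a nondegenerate interval $Y$ and an integrand as in Theorem 4.1(ii) for which no solution is Lipschitz, or satisfies (5), on any open subinterval of $Y$.*

**Proof.** By compactness, $A=[a,b]$ with $a\le b$, and $\sigma(A)=A$.

*First case: $\sigma^2$ is the identity on $A$.* Then $\sigma|_A$ is a homeomorphism and permutes $\{a,b\}$. Let $W_\varepsilon$ be the $\varepsilon$-neighbourhood of $\{a,b\}$. Choose $\delta<\varepsilon$ such that $\sigma$ and $\sigma^2$ map $W_\delta$ into $W_\varepsilon$. Then choose $n$ with $\sigma^n([0,1])\subset A\cup W_\delta$.

Let $y\in\sigma^n([0,1])$. If $y\in A$, its orbit is $\{y,\sigma(y)\}$. Otherwise its orbit stays in $W_\delta$ as long as it avoids $A$. If it enters $A$, it then alternates between $\sigma(z)$ and $\sigma^2(z)$ for some $z\in W_\delta$. Hence, for every $E$,

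$$\mathcal O(E)\subset W_\varepsilon\cup\bigcup_{i=0}^{n+1}\sigma^i(E).$$

Here $\varepsilon$ is arbitrary, and $|\sigma(E)|\le\int_E|\sigma'|$ for Borel $E$. Both assumptions of Proposition 5.1 follow.

*Second case: $\sigma^2$ is not the identity on $A$.* Choose $z,z'\in A$ with $\sigma(z)=a$ and $\sigma(z')=b$. For $y\in A$, let $g(y)$ be the first point, going from $z$ to $z'$, at which $\sigma$ equals $y$. By the intermediate value theorem, $g:A\to A$ is strictly monotone.

Put $g(y)=y$ for $y\notin A$. Such points occur only in case (b), where $\Gamma$ contains the diagonal. Thus $g$ is injective, has at most countably many discontinuities, and satisfies $(g(y),y)\in\Gamma$ for all $y$.

The map $G=g\circ g$ is strictly increasing on $[0,1]$. It is not the identity, because $\sigma^2(G(y))=y$ on $A$. Lemmas 5.2 and 5.1 give a cascade whose limit set contains a nondegenerate interval $Y$. We conclude by Theorem 4.1(ii). $\square$

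The next corollary contrasts two kinds of delay.

**Corollary 5.1.** *Let $d=1$ and $\varphi(x)=x$.*

(i) *Let $\theta$ be continuous, and let $f$ satisfy (H2) and (H4). Every solution has $\mathcal E(u)\subset\bigcap_n\theta^n([0,1])$. In particular, if $\theta(x)<x$ on $(0,1]$, then $u$ is locally Lipschitz and satisfies (5) locally on $(0,1]$.*

(ii) *Let $\theta(x)=x-\varepsilon x(1-x)$ with $0<\varepsilon<1$. There is $f\in C^\infty$, with $f\ge|\xi|^2$ and $f_{\xi\xi}\ge2\,\mathrm{Id}$, such that (2) has solutions and none of them is Lipschitz, or satisfies (5), on any open interval.*

**Proof.** (i) Let $s\notin\theta(S(u))$. For a small open interval $O\ni s$, the compact set $\theta^{-1}(\overline O)$ misses $S(u)$. So $u'$ is essentially bounded on it, and (6) holds. By Corollary 3.1,

$$S(u)\subset\mathcal E(u)\subset\theta(S(u)).$$

Iterating gives the first assertion. If $\theta(x)<x$ on $(0,1]$, the intersection is $\{0\}$.

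(ii) The map $\theta$ is a diffeomorphism of $[0,1]$, and the iterates of $g=\theta^{-1}$ tend to $1$ at every $y>0$. Apply Lemma 5.1 with $Z=\{1\}$ and $Y=[0,1]$, and then Theorem 4.1(ii). $\square$

**Remarks 5.1.**

(1) By a theorem of Bruckner and Hu [3], $\sigma^2$ is the identity on $A$ exactly when the iterates of $\sigma$ are equicontinuous. So Theorem 5.1 identifies the Tonelli property with equicontinuity.

(2) The deviations in Corollary 5.1(ii) satisfy all the assumptions that [14] places on $\theta$ and $\varphi$. Hence the upper bounds in (4) cannot simply be deleted from [14, Theorem 2.1], even if one asks for (3) on a single interval.

(3) For $\theta=\varphi=\mathrm{id}$, all limit sets are null by Proposition 5.1. Every nonempty closed null set is a limit set: list finite covers of it by intervals that meet it, with summable total lengths and each cover lying in the interiors of the preceding one. Theorem 4.1 then reduces to the Lipschitz form of Tonelli's theorem together with Davie's converse.

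(4) Proposition 5.1 applies to any finite family of constant delays $\sigma_j(t)=(t-h_j)^+$ with $h_j\ge0$, since these maps have only finitely many distinct compositions.

(5) In the control problem of [14, Section 5.2], the deviation is the state $\theta_v$ of a controlled equation. Freezing the optimal control $\bar v$ gives a functional (1) with $\theta_1=\varphi=\mathrm{id}$ and $\theta_2=\theta_{\bar v}$. Suppose the frozen integrand satisfies (H2) and $\bar u$ solves (2). Under (6), Theorem 2.1 gives the equation for $\bar u$ in the form (5), with no nondegeneracy assumption on the state. Under (H4), with no upper growth condition, Theorem 5.1(b) gives it outside a closed null set whenever the iterates of $\theta_{\bar v}$ are equicontinuous. We do not treat the optimality condition for $\bar v$.
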